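\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\parheading}[1]{\smallskip\noindent\textit{#1}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{A Sharp Quantitative Impossibility Theorem for Node Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node embeddings are expected to represent each network faithfully and to treat related networks coherently.
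Roddenberry, Zhu, and Segarra proved that no node embedding is self-contained, consistent, and graph-aware.
We show that this obstruction vanishes if consistency is relaxed by any factor $K>1$, and we determine the obstruction that remains.
For networks with at most $n$ nodes, $1\le K\le\log n$, and fixed $1\le p<\infty$, the least distortion of a $K$-consistent embedding into $L_p$ is $n^{1-(\log K+O(1))/\log\log n}$.
For exact consistency we obtain a classification: on networks with constant features, every consistent embedding into $L_p$, spherical, or hyperbolic geometry is a reparametrization of single linkage.
We also identify exactly which node pairs obstruct graph-awareness, and show that restricting consistency to injective maps still forces polynomial distortion under a normalization on two-node networks.
\end{abstract}

\section{Introduction}

A node embedding replaces a network by a configuration of points, usually in Euclidean space, on which learning algorithms can operate.
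Any single network is served well by such a configuration, since every metric on $n$ points is Euclidean up to distortion $O(\log n)$~\cite{Bou85}.
An embedding \emph{method}, however, acts on all networks, and its outputs should be related when its inputs are.
Roddenberry, Zhu, and Segarra~\cite{RZS21} expressed this through \emph{consistency}: bringing the nodes of a network closer together should not push their images apart.
They proved that consistency rules out a form of sensitivity to global structure called graph-awareness.
Their proof finds one insensitive pair of nodes in an equilateral network.
It does not say how much information a consistent method loses, or whether approximate consistency has any cost.

We answer both questions.
In the usual target geometries, and in any dimension, a consistent method retains nothing of a featureless network beyond its single-linkage dendrogram.
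Its distortion is therefore at least $n-1$.
Allowing consistency to fail by a factor $(\log n)^\beta$, for $0\le\beta\le1$, lowers the optimal distortion to $n^{1-\beta+o(1)}$ and no further.
We then sharpen the theorem of~\cite{RZS21} for arbitrary features and targets, and examine the two relaxations proposed there.

\section{Preliminaries}\label{sec:prelim}

We use the framework of~\cite{RZS21}.
A \emph{pseudodissimilarity} on a set is a symmetric $[0,\infty]$-valued function of pairs that vanishes on the diagonal.
It is a \emph{dissimilarity} if it is finite and positive off the diagonal.
Fix a nonempty feature space $\cS$ with a dissimilarity $\rho$, and a point $s_0\in\cS$.
A \emph{network} $N=(\cV,d,F)$ consists of a finite set $\cV$, a dissimilarity $d$ on $\cV$, and a map $F:\cV\to\cS$.
We write $\diam N$ for the largest value of $d$.
The network is \emph{metric} if $d$ is a metric, and \emph{plain} if $F\equiv s_0$.
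A connected graph $G$ is regarded as a plain network with its shortest-path metric $d_G$.

A \emph{node embedding function} $\xi$ assigns to each network $N$ a pseudodissimilarity $\phi_N$ on its nodes.
It is \emph{$L_p$-valued} if for every $N$ there are points $x_i\in L_p[0,1]$ with $\phi_N(i,j)=\|x_i-x_j\|_p$, and \emph{Euclidean} if it is $L_2$-valued.
This covers embeddings into $\ell_p^m$ with $m$ depending arbitrarily on $N$.
Throughout, $1\le p<\infty$, and logarithms are natural unless a base is shown.
The \emph{distortion} of $\xi$ is
\[
\dist_n(\xi)=\sup_N\frac{\max_{i\ne j}\phi_N(i,j)/d(i,j)}{\min_{i\ne j}\phi_N(i,j)/d(i,j)},
\]
where $N$ ranges over metric networks with between $2$ and $n$ nodes.
The quotient is taken to be $\infty$ if $\phi_N(i,j)\in\{0,\infty\}$ for some $i\ne j$.

We rely on the following classical results.
\begin{itemize}
\item[(F1)] There is a constant $B\ge1$ such that every metric $\mu$ on $\nu\ge3$ points admits a Euclidean metric $\hat\mu$ with $\mu\le\hat\mu\le(B\log\nu)\mu$~\cite{Bou85}.
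\item[(F2)] If $\mu$ is a Euclidean metric, then so is $\mu^\theta$ for $0<\theta\le1$, and the matrix $(\exp(-\mu(i,j)^2))_{ij}$ is positive semidefinite~\cite{Sch38}.
Finite ultrametrics are Euclidean~\cite{Fie98}.
Finite Euclidean metrics embed isometrically in every $L_p$, by taking inner products with a Gaussian vector.
\item[(F3)] For each $p$ there is $A_p\ge1$ such that, for every large even $\nu$, some connected $3$-regular graph $(V,E)$ on $\nu$ vertices satisfies
\[
\frac1{\nu^2}\sum_{v,w\in V}\|f(v)-f(w)\|_p^p\le\frac{A_p}{|E|}\sum_{vw\in E}\|f(v)-f(w)\|_p^p
\quad\text{for all }f:V\to L_p.
\]
This is Matou\v{s}ek's inequality for expanders~\cite{Mat97}, which exist at these sizes by~\cite{Bol88}.
\end{itemize}

\section{Main Results}\label{sec:main}

We first recall the three axioms of~\cite{RZS21}, adding a tolerance to the second.

\begin{property}[Self-containedness]
The function $\xi$ is \emph{self-contained} if, on two-node networks, $\phi_N(i,j)$ is a function of $F(i)$, $F(j)$, and $d(i,j)$.
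We call $\xi$ \emph{calibrated} in the special case where $\phi_N=d$ on all two-node networks.
\end{property}

\begin{defn}
Let $N_1=(\cV_1,d_1,F_1)$ and $N_2=(\cV_2,d_2,F_2)$.
A map $\Psi:\cV_1\to\cV_2$ is \emph{CoDNI} (contractive and dissimilarity non-increasing) if all $i,j\in\cV_1$ satisfy
\[
d_2(\Psi i,\Psi j)\le d_1(i,j),\qquad
\rho(F_2(\Psi i),F_2(\Psi j))\le\rho(F_1(i),F_1(j)).
\]
\end{defn}

\begin{property}[$K$-consistency]\label{prpt:consistent}
For $K\ge1$, the function $\xi$ is \emph{$K$-consistent up to size $n$} if
\[
\phi_{N_2}(\Psi i,\Psi j)\le K\,\phi_{N_1}(i,j)
\]
for all networks $N_1,N_2$ with at most $n$ nodes, all CoDNI maps $\Psi$ from $N_1$ to $N_2$, and all $i,j$.
It is \emph{consistent} if this holds with $K=1$ for every $n$.
\end{property}

\begin{property}[Graph-awareness]
For distinct nodes $i,j$ of $N=(\cV,d,F)$, let $\cD_{ij}$ consist of the dissimilarities $d'\ge d$ with $d'(i,j)=d(i,j)$.
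The function $\xi$ is \emph{aware at $(N,i,j)$} if $\phi_{(\cV,d',F)}(i,j)\ne\phi_N(i,j)$ for some $d'\in\cD_{ij}$.
It is \emph{graph-aware} if it is aware at every such triple with $|\cV|\ge3$.
\end{property}

One choice of $d'$ will recur.
For $M>\diam N$, let $N^{ij,M}$ be obtained from $N$ by setting the dissimilarity of every pair of distinct nodes other than $\{i,j\}$ to $M$.
Its dissimilarity is an ultrametric and belongs to $\cD_{ij}$.

Our main theorem determines the distortion forced by $K$-consistency, up to a constant factor in $K$.

\begin{theorem}\label{thm:tradeoff}
For each $p\in[1,\infty)$ there are constants $C_p,n_p$ such that the following hold for all $n\ge n_p$ and $1\le K\le\log n$.
\begin{enumerate}
\item[(a)] Every $L_p$-valued node embedding function that is $K$-consistent up to size $n$ satisfies
\[
\dist_n(\xi)\ge n^{1-\frac{\log K+C_p}{\log\log n}}.
\]
\item[(b)] Some Euclidean, self-contained node embedding function is $K$-consistent up to size $n$ and satisfies
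\[
\dist_n(\xi)\le n^{1-\frac{\log K-C_p}{\log\log n}}.
\]
If $K>1$, it can also be chosen graph-aware.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:proof}.
Part (a) uses consistency only between unweighted graphs.
The network on which the distortion occurs is the $n$-vertex path, even though that network embeds isometrically in the line.
Some restriction on the target is necessary, because the shortest-path metric of a network defines a consistent embedding of distortion $1$.

For exact consistency we can describe both the embeddings and the precise restriction on the target.

\begin{defn}
A \emph{target class} $\cT$ is a class of finite pseudodissimilarity spaces closed under isometries and subspaces.
The function $\xi$ is \emph{$\cT$-valued} if all its outputs lie in $\cT$.
For a graph $H$, let $H[a,b]$ be its vertex set, with adjacent vertices at dissimilarity $a$ and all other distinct vertices at dissimilarity $b$.
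We call $\cT$ \emph{graph-universal} if there are $0\le a<b\le\infty$ such that $H[a,b]\in\cT$ for every finite graph $H$.
\end{defn}

The \emph{single-linkage ultrametric} of $N$ is
\[
u_N(i,j)=\min_{i=x_0,\dots,x_k=j}\ \max_{0\le t<k}d(x_t,x_{t+1}),\qquad u_N(i,i)=0.
\]

\begin{theorem}\label{thm:rigid}
For a target class $\cT$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\cT$ is not graph-universal.
\item[(ii)] For every consistent $\cT$-valued $\xi$ there is a nondecreasing $g:(0,\infty)\to[0,\infty]$ such that $\phi_N(i,j)=g(u_N(i,j))$ for all plain networks $N$ and all $i\ne j$.
\end{enumerate}
\end{theorem}

\begin{prop}\label{prop:targets}
None of the following classes is graph-universal: the finite configurations in $L_p$, for a fixed $p<\infty$; those in unit spheres of all dimensions; those in real hyperbolic spaces of all dimensions.
\end{prop}

Theorem~\ref{thm:rigid} is proved in Section~\ref{sec:proof}, and Proposition~\ref{prop:targets} in Appendix~\ref{app:targets}.
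The restriction to plain networks in (ii) cannot be dropped: when $\cS=\bbR$, the rule $\phi_N(i,j)=|F(i)-F(j)|$ is consistent and Euclidean.

\begin{remark}
Conversely, every finite nondecreasing $g\ge0$ defines a consistent embedding.
Its outputs satisfy the ultrametric inequality, so it is $L_p$-valued by (F2).
In categorical terms, the functors from finite dissimilarity spaces to finite $L_p$-pseudometric spaces that preserve underlying sets and maps, with non-expansive maps as morphisms, are exactly the nondecreasing reparametrizations of single linkage.
\end{remark}

\section{Examples}\label{sec:examples}

The following three Euclidean embeddings supply all of our upper bounds on distortion.

\subsection{Single Linkage}\label{sec:single}

The rule $\phi_N=u_N$ is calibrated, and it is Euclidean by (F2).
It is consistent because a CoDNI map sends paths to paths without lengthening any step.
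On a metric network with at most $n$ nodes, the triangle inequality gives $d/(n-1)\le u_N\le d$.
On the $n$-vertex path, $u_N$ equals $1$ off the diagonal.
Hence single linkage has distortion exactly $n-1$.

\subsection{Euclidean Approximation of Metric Projections}

To interpolate between single linkage and (F1), we combine (F1) with the metric projections of~\cite{SCMR19}.
Fix $0<\theta\le1$ and $\kappa>1$, and define the metric
\[
\mu_N(i,j)=\min_{i=x_0,\dots,x_k=j}\ \sum_{0\le t<k}d(x_t,x_{t+1})^{1/\theta}.
\]
If $\mu_N$ is Euclidean, put $\hat\mu_N=\mu_N$.
Otherwise choose $\hat\mu_N$ by (F1).
For a network with at least two nodes, let $\delta_N$ be the least positive value of $d$, and define $\xi_{\theta,\kappa}$ by
\[
\phi_N=\kappa^{\,1-\delta_N/\diam N}\;\hat\mu_N^{\,\theta}.
\]
The scalar prefactor lies in $[1,\kappa]$ and serves only to ensure graph-awareness.

\begin{prop}\label{prop:interpolate}
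The function $\xi_{\theta,\kappa}$ is Euclidean, calibrated, and graph-aware.
For every $n\ge3$, it is $\kappa(B\log n)^\theta$-consistent up to size $n$, and $\dist_n(\xi_{\theta,\kappa})\le(B\log n)^\theta n^{1-\theta}$.
\end{prop}

\begin{proof}
The outputs are Euclidean by (F2).
On two nodes the prefactor is $1$ and $\hat\mu_N^\theta=d$.

\parheading{Consistency.}
A CoDNI map $\Psi$ does not increase $\mu$, since it does not lengthen any step of a path.
For networks with at most $n$ nodes, therefore,
\[
\phi_{N_2}(\Psi i,\Psi j)\le\kappa(B\log n)^\theta\mu_{N_1}(i,j)^\theta\le\kappa(B\log n)^\theta\phi_{N_1}(i,j).
\]

\parheading{Distortion.}
Let $N$ be metric with at most $n$ nodes.
Some path attaining $\mu_N(i,j)$ has fewer than $n$ steps, so the triangle and H\"older inequalities give $d(i,j)\le n^{1-\theta}\mu_N(i,j)^\theta$.
The one-step path gives $\mu_N^\theta\le d$.
Thus $n^{\theta-1}d\le\hat\mu_N^\theta\le(B\log n)^\theta d$, and the prefactor does not affect distortion.

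\parheading{Graph-awareness.}
Let $N$ have at least three nodes, and let $d'$ be the dissimilarity of $N'=N^{ij,M}$.
Then $(d')^{1/\theta}$ is an ultrametric, so it equals both $\mu_{N'}$ and $\hat\mu_{N'}$.
Hence $\phi_{N'}(i,j)=\kappa^{1-d(i,j)/M}d(i,j)$.
This is strictly increasing in $M$, so it differs from $\phi_N(i,j)$ for some $M$.
\end{proof}

\subsection{Multiscale Resistance}

The last example is designed for \emph{injective consistency}~\cite{RZS21}, which imposes Property~\ref{prpt:consistent} with $K=1$ at all sizes, but only for injective $\Psi$.
For $r>0$ and $f:\cV\to\bbR$, put
\[
\mathcal E_r(f)=\sum_{\{v,w\}:\,0<d(v,w)\le r}\frac{r^{1/2}}{d(v,w)^{5/2}}\,(f(v)-f(w))^2.
\]
Let $R_r(i,j)=1/\min\{\mathcal E_r(f):f(i)-f(j)=1\}\in(0,\infty]$ be the associated effective resistance, with $R_r(i,i)=0$.
Define $\xi_R$ by
\[
\phi_N(i,j)^2=\frac1Z\int_0^\infty\bigl(1-e^{-R_r(i,j)/r^2}\bigr)\,r\,dr,
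\qquad
Z=\frac12+\int_1^\infty\bigl(1-e^{-s^{-5/2}}\bigr)\,s\,ds\le\frac52.
\]

\begin{prop}\label{prop:resistance}
The function $\xi_R$ is Euclidean, calibrated, injectively consistent, and graph-aware, and $\dist_n(\xi_R)=O(n^{2/3})$.
\end{prop}

The proof is in Appendix~\ref{app:resistance}.

\section{The Impossibility Theorem of Roddenberry, Zhu, and Segarra}\label{sec:rzs}

Theorem~1 of~\cite{RZS21} says that a self-contained, consistent function fails to be aware at some triple $(N,i,j)$.
Here we find all triples at which this failure is unavoidable, with no assumption on features or targets.

Write $\rho_F(v,w)=\rho(F(v),F(w))$.
Call a pair of distinct nodes $i,j$ \emph{retractable} in $N$ if there is a partition $\cV=I\sqcup J$ with $i\in I$ and $j\in J$ such that
\[
d(v,w)\ge d(i,j)\quad\text{and}\quad\rho_F(v,w)\ge\rho_F(i,j)\qquad\text{for all }v\in I,\ w\in J.
\]

\begin{theorem}\label{thm:pairs}
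No consistent node embedding function is aware at a retractable pair of any network.
There is a single consistent node embedding function that is aware at every non-retractable pair of every network.
\end{theorem}

In a plain network, each edge of a minimum spanning tree is retractable: take $I$ and $J$ to be the two components left by deleting that edge.
Awareness therefore fails at $|\cV|-1$ or more pairs of \emph{every} plain network, which in particular gives the theorem of~\cite{RZS21}.

\begin{proof}
The first assertion follows from the two-node comparison used in~\cite{RZS21}.
For any $d'\in\cD_{ij}$, collapsing $I$ to $i$ and $J$ to $j$ is a CoDNI map from $(\cV,d',F)$ to its subnetwork on $\{i,j\}$.
The inclusion of that subnetwork is also CoDNI.
Thus $\phi_{(\cV,d',F)}(i,j)$ equals the value on the subnetwork, which does not depend on $d'$.

For the second assertion, given distinct $i,j\in W\subseteq\cV$, let
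\[
\sigma_W(i,j)=\max_{W=I\sqcup J,\ i\in I,\ j\in J}\Bigl(\min_{I\times J}d+\min_{I\times J}\rho_F\Bigr).
\]
Then $\sigma_W(i,j)\le d(i,j)+\rho_F(i,j)$.
For $W=\cV$, equality holds exactly when the pair is retractable.
For each integer $s\ge1$, form the graph joining nodes at dissimilarity at most $s$.
Put $\phi^s_N(i,j)=\sigma_W(i,j)$ if $i,j$ lie in a common component $W$ of this graph, and $\phi^s_N(i,j)=d(i,j)+\rho_F(i,j)$ otherwise.
Set $\phi^s_N(i,i)=0$ and $\phi_N=\sum_{s\ge1}2^{-s}\phi^s_N$.

\parheading{Consistency.}
Let $\Psi$ be CoDNI from $N_1$ to $N_2$.
We may assume $\Psi i\ne\Psi j$.
If $i,j$ lie in different components at level $s$, then
\[
\phi^s_{N_2}(\Psi i,\Psi j)\le(d_2+\rho_{F_2})(\Psi i,\Psi j)\le(d_1+\rho_{F_1})(i,j)=\phi^s_{N_1}(i,j).
\]
Otherwise $\Psi$ maps their component $W_1$ into a component $W_2$.
A partition of $W_2$ separating $\Psi i$ from $\Psi j$ pulls back to a partition of $W_1$ separating $i$ from $j$, for which both minima are at least as large.
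So each $\phi^s$ is consistent, and so is $\phi$.

\parheading{Awareness.}
Let $i,j$ be non-retractable, choose an integer $s\ge\diam N$, and put $N'=N^{ij,s+1}$.
At level $s$, the component of $i$ is $\cV$ in $N$ and $\{i,j\}$ in $N'$.
Hence $\phi^s_N(i,j)<d(i,j)+\rho_F(i,j)=\phi^s_{N'}(i,j)$.
At all other levels the weak inequality holds, since the identity is CoDNI from $N'$ to $N$.
Summing gives $\phi_N(i,j)<\phi_{N'}(i,j)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:tradeoff} and~\ref{thm:rigid}}\label{sec:proof}

Both proofs pass information between networks by the standard device of folding a graph onto a geodesic.

\begin{lemma}\label{lem:fold}
Let $X,Y$ be connected graphs, with vertices satisfying $d_X(x,x')\ge d_Y(y,y')$.
Then some CoDNI map from $X$ to $Y$ sends $x$ to $y$ and $x'$ to $y'$.
\end{lemma}

\begin{proof}
Take a shortest path $y=y_0,\dots,y_k=y'$, and send $z$ to $y_{\min\{d_X(x,z),k\}}$.
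The index is a $1$-Lipschitz function of $z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tradeoff}}

A single expander forces only logarithmic distortion.
We use Lemma~\ref{lem:fold} to copy the contraction found in one expander onto every edge of a second, subdivided expander, and then repeat.
The contractions multiply, while every graph involved has at most $n$ vertices.

\begin{lemma}\label{lem:expander}
There are $C\ge1$ and $m_0\ge e^6$, depending only on $p$, with the following property.
For every real $m\ge m_0$ there is a connected $3$-regular graph $G$ with at most $m$ edges such that every $f:V(G)\to L_p$ admits vertices $v,w$ with
\[
d_G(v,w)\ge\tfrac12\log m,\qquad
\|f(v)-f(w)\|_p\le C\max_{xy\in E(G)}\|f(x)-f(y)\|_p.
\]
\end{lemma}

\begin{proof}
Use (F3) with the largest even $\nu\le2m/3$.
A ball of radius $\frac12\log m$ has at most $3\cdot2^{(\log m)/2}\le3\sqrt m$ vertices, which is at most $\nu/2$ for large $m$.
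Thus at least half of the ordered pairs are at distance at least $\frac12\log m$.
By (F3), one of them satisfies the second inequality with $C=(2A_p)^{1/p}$.
\end{proof}

To prove (a), let $\xi$ be $L_p$-valued and $K$-consistent up to size $n$.
Let $P$ be the path on $\{0,\dots,n-1\}$, and put $\alpha=\phi_P(0,1)$.
We may assume $\alpha>0$, since the distortion is otherwise infinite.
For a positive integer $L$, say that $(L,\beta)$ is \emph{attained} if some connected graph $X$ with at most $n$ vertices has a pair $x,x'$ with $d_X(x,x')\ge L$ and $\phi_X(x,x')\le\beta$.
In that case $L\le n-1$, and Lemma~\ref{lem:fold} gives
\begin{equation}\label{eq:transfer}
\phi_Y(y,y')\le K\beta\qquad\text{whenever }d_Y(y,y')\le L,
\end{equation}
for every connected graph $Y$ with at most $n$ vertices.

\parheading{Amplification.}
Suppose $(L,\beta)$ is attained and $n/L\ge m_0$.
Take $G$ from Lemma~\ref{lem:expander} with $m=n/L$, and form $Y$ by subdividing each edge of $G$ into $L$ edges.
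Since $|V(G)|\le|E(G)|$, the number of vertices of $Y$ is
\[
|V(G)|+(L-1)|E(G)|\le L|E(G)|\le n.
\]
On $V(G)$ we have $d_Y=Ld_G$.
By~\eqref{eq:transfer}, $\phi_Y(x,y)\le K\beta$ for every edge $xy$ of $G$.
Applying Lemma~\ref{lem:expander} to points of $L_p$ that realize $\phi_Y$ on $V(G)$, we find that
\begin{equation}\label{eq:step}
\Bigl(L\bigl\lceil\tfrac12\log(n/L)\bigr\rceil,\ CK\beta\Bigr)\quad\text{is attained.}
\end{equation}

\parheading{Iteration.}
Put $L_0=1$ and $L_{j+1}=L_j\lceil\frac12\log(n/L_j)\rceil$, stopping at the first $t$ with $n/L_t<m_0$.
Each step multiplies $L_j$ by at least $3$, so $t$ exists.
The pair $(1,\alpha)$ is attained in $P$, so $(L_t,(CK)^t\alpha)$ is attained by~\eqref{eq:step}.
In particular $L_t\le n-1$, and~\eqref{eq:transfer} gives $\phi_P(0,L_t)\le K(CK)^t\alpha$.
Comparing the pairs $(0,1)$ and $(0,L_t)$ in $P$,
\begin{equation}\label{eq:lower}
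\dist_n(\xi)\ge\frac{L_t}{K(CK)^t}\ge\frac{n}{m_0(CK)^{t+1}}.
\end{equation}

\parheading{The number of steps.}
Write $\Lambda=\log n$ and $a_j=\log(n/L_j)$.
Then $a_0=\Lambda$ and $a_t>0$.
For $j<t$ we have $a_j\ge6$ and $a_j-a_{j+1}\ge\log(a_j/2)\ge1$.
The function $\omega(a)=\log(2\Lambda/a)$ is positive and decreasing on $(0,\Lambda]$, with integral $(1+\log2)\Lambda\le2\Lambda$.
Moreover,
\[
t\log\Lambda=\sum_{j<t}\log(a_j/2)+\sum_{j<t}\omega(a_j)\le\Lambda+\sum_{j<t}\omega(a_j).
\]
If $j<t$ and $a_j\ge2\sqrt\Lambda$, then $a_j-a_{j+1}\ge\frac12\log\Lambda$, and so $\omega(a_j)\le\frac2{\log\Lambda}\int_{a_{j+1}}^{a_j}\omega$.
These indices contribute at most $4\Lambda/\log\Lambda$ to the last sum.
There are at most $2\sqrt\Lambda$ other indices, and each contributes at most $\log\Lambda$.
Therefore
\[
t\le\frac{\Lambda}{\log\Lambda}+\frac{4\Lambda}{(\log\Lambda)^2}+2\sqrt\Lambda.
\]
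Substituting into~\eqref{eq:lower} and using $0\le\log K\le\log\Lambda$ gives
\[
\log\dist_n(\xi)\ge\Lambda-\frac{\Lambda\log K}{\log\Lambda}-O_p\Bigl(\frac{\Lambda}{\log\Lambda}\Bigr),
\]
uniformly in $K$.
This proves (a).

\parheading{Sharpness.}
For $K=1$, single linkage proves (b).
For $K>1$, put
\[
\kappa=\min\{2,\sqrt K\},\qquad\theta=\frac{\log(K/\kappa)}{\log(B\Lambda)}\in(0,1].
\]
Then $\kappa(B\Lambda)^\theta=K$.
By Proposition~\ref{prop:interpolate}, $\xi_{\theta,\kappa}$ is Euclidean, self-contained, graph-aware, and $K$-consistent up to size $n$, with distortion at most $\Lambda n^{1-\theta}$.
Since $K\le\Lambda$, we have $\theta\ge(\log K-\log(2B))/\log\Lambda$.
Also $\Lambda\le n^{1/\log\Lambda}$ for large $n$.
Together these give (b).\hfill$\square$

\begin{remark}
If $\xi$ is $L_p$-valued and $K$-consistent at \emph{all} sizes, its distortion is linear.
Indeed, apply Lemma~\ref{lem:expander} once with $\frac12\log m\ge n-1$, and use Lemma~\ref{lem:fold} from $P$ to $G$ and back.
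This gives $\phi_P(0,n-1)\le CK^2\alpha$, so $\dist_n(\xi)\ge(n-1)/(CK^2)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:rigid}}

Suppose first that $\cT$ contains $H[a,b]$ for every $H$, where $a<b$.
Put $\phi_N(i,j)=a$ if $0<d(i,j)\le1$, and $\phi_N(i,j)=b$ if $d(i,j)>1$.
This rule is consistent and $\cT$-valued.
On the three-vertex path it takes both values, whereas $u_N$ is constant off the diagonal.
So (ii) implies (i).

Now assume (i), and let $\xi$ be consistent and $\cT$-valued.
Let $g(\delta)$ be its value on the plain two-node network with dissimilarity $\delta$.
By consistency, $g$ is independent of the node labels and is nondecreasing.
Fix a plain network $N$ and distinct nodes $i,j$, and put $\delta=u_N(i,j)$.

\parheading{Lower bound.}
The set $I=\{v:u_N(i,v)<\delta\}$ contains $i$ but not $j$, and $d(v,w)\ge\delta$ whenever $v\in I$ and $w\notin I$.
Collapsing $I$ and its complement is thus a CoDNI map onto the two-node network with dissimilarity $\delta$.
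Hence $\phi_N(i,j)\ge g(\delta)$.

\parheading{Path length is invisible.}
Define $\tau(0)=0$, $\tau(1)=\delta$, and $\tau(k)=\diam N$ for integers $k\ge2$.
For a connected graph $G$, let $G^\tau$ be the plain network with dissimilarity $\tau\circ d_G$.
Since $\tau$ is nondecreasing, the maps of Lemma~\ref{lem:fold} are also CoDNI from $X^\tau$ to $Y^\tau$.
Thus $d_X(x,x')\ge d_Y(y,y')$ implies $\phi_{X^\tau}(x,x')\ge\phi_{Y^\tau}(y,y')$.
It follows that a single nondecreasing function $h$ satisfies
\[
\phi_{G^\tau}=h\circ d_G\qquad\text{for every connected graph }G.
\]
Taking $G$ to be one edge shows that $h(1)=g(\delta)$.

Fix $k\ge1$ and a finite graph $H$.
Build a graph $G$ on a superset of $V(H)$ by joining each two distinct vertices of $H$ by their own path, with new interior vertices.
Give this path length $k$ if the two vertices are adjacent in $H$, and length $k+1$ otherwise.
Any other route between them has length at least $2k\ge k+1$, so these paths are shortest paths.
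The restriction of $\phi_{G^\tau}$ to $V(H)$ is therefore $H[h(k),h(k+1)]$, and this space belongs to $\cT$.
Since $H$ was arbitrary, (i) forces $h(k)=h(k+1)$.
Hence $h(k)=g(\delta)$ for all $k\ge1$.

\parheading{Upper bound.}
Choose nodes $i=x_0,\dots,x_k=j$ with consecutive dissimilarities at most $\delta$, and let $Q$ be the path on $\{0,\dots,k\}$.
By the definition of $\tau$, the map $t\mapsto x_t$ is CoDNI from $Q^\tau$ to $N$.
Therefore $\phi_N(i,j)\le h(k)=g(\delta)$.\hfill$\square$

\begin{remark}
Theorem~\ref{thm:rigid} also holds for functions defined only on metric networks.
The proof is the same with $\tau(k)=\delta k$, the last map being CoDNI by the triangle inequality.
\end{remark}

\section{Relaxations}\label{sec:relax}

Two ways around the original impossibility theorem are proposed in~\cite{RZS21}.
We now measure what each permits when the target is $L_p$.

\subsection{Weak Graph-Awareness}

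The first keeps consistency and drops the requirement $d'\ge d$ from graph-awareness.
Single linkage is then admissible~\cite[Section~7.1]{RZS21}.
Theorem~\ref{thm:rigid} shows that, on plain networks, no other calibrated method becomes available even if graph-awareness is abandoned altogether.

\begin{prop}
Every consistent $L_p$-valued $\xi$ has $\dist_n(\xi)\ge n-1$ for all $n\ge2$, and single linkage attains this bound.
If $\xi$ is also calibrated, it equals single linkage on every plain network.
\end{prop}

\begin{proof}
By Theorem~\ref{thm:rigid} and Proposition~\ref{prop:targets}, $\phi_N(i,j)=g(u_N(i,j))$ for distinct nodes of a plain network.
On the $n$-vertex path this is constant, so the distortion is at least $n-1$.
Section~\ref{sec:single} shows that the bound is attained.
Calibration means that $g$ is the identity.
\end{proof}

\subsection{Injective Consistency}

The second relaxation excludes the folding maps of Lemma~\ref{lem:fold}.
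By Proposition~\ref{prop:resistance}, it does allow sublinear distortion.
The distortion nevertheless remains polynomial.

\begin{theorem}\label{thm:injective}
For each $p$ there is $c_p>0$ such that every calibrated, injectively consistent, $L_p$-valued $\xi$ has $\dist_n(\xi)\ge\frac12(n-3)^{c_p}$ for all $n\ge4$.
For $p=2$, it has $\dist_n(\xi)\ge(n-3)^{1/4}/\sqrt2$.
\end{theorem}

\begin{proof}
Fix a connected graph $G$ with $m\ge2$ edges and a number $\gamma>1$ with the following property.
Whenever a map $V(G)\to L_p$ sends adjacent vertices to within distance $\beta$, it sends some distinct $v,w$ to within distance $\beta d_G(v,w)/\gamma$.
Lemma~\ref{lem:expander} supplies such a graph with $\gamma=2$.
For $p=2$ we may take the $4$-cycle and $\gamma=\sqrt2$, because the sum of the squared diagonals of a Euclidean quadrilateral is at most the sum of its squared sides.
Put $t=\lfloor\log_m(n-3)\rfloor$ and $D=\dist_n(\xi)$, which we may assume finite.
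Both assertions follow once we show that $D\ge\gamma^t$.

For $\lambda>0$ and a connected graph $X$ with at most $n-2$ vertices, define a plain metric network $X_{[\lambda]}$ on exactly $n$ nodes as follows.
Give $V(X)$ the metric $\lambda d_X$, and add \emph{spare} nodes, each at distance $\lambda n$ from every other node.
If $X$ is a subgraph of another such graph $Y$, then every bijection extending the inclusion is CoDNI from $X_{[\lambda]}$ to $Y_{[\lambda]}$.
Call $\phi_N(v,w)/d(v,w)$ the \emph{stretch} of a pair in $N$.
Let $X^0$ be a single edge, and let $f(\lambda)$ be the stretch of that edge in $X^0_{[\lambda]}$.
We have $f>0$ because $D<\infty$, and $f\le1$ by calibration and injective consistency.

\parheading{Reducing the stretch.}
Fix $\lambda$.
We claim that for each $0\le j\le t$ there is a connected graph $X^j$, with at most $m^j+1$ vertices, containing a pair $v,w$ whose stretch in $X^j_{[\lambda]}$ is at most $\gamma^{-j}f(\lambda)$.
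This holds for $j=0$.
Given $X^j,v,w$ with $j<t$, put $L=d_{X^j}(v,w)$.
Form $X^{j+1}$ by replacing each edge of $G$ with a copy of $X^j$, attached at $v$ and $w$.
This graph has at most $(m+1)+m(m^j-1)=m^{j+1}+1\le n-2$ vertices, and its metric restricts to $Ld_G$ on $V(G)$.
Apply injective consistency to the inclusion of each copy of $X^j$.
It shows that, in $X^{j+1}_{[\lambda]}$, the ends of every edge of $G$ are embedded within distance $\gamma^{-j}f(\lambda)\lambda L$.
By the choice of $G$, some pair in $V(G)$ has stretch at most $\gamma^{-j-1}f(\lambda)$, which proves the claim.

\parheading{Changing scale.}
Form a metric network $N$ from $X^t_{[\lambda]}$ by lowering the distance between two spare nodes $z,z'$ to $\lambda/n$.
By injective consistency, the pair found above still has stretch at most $\gamma^{-t}f(\lambda)$.
By the definition of $D$, the pair $z,z'$ then has stretch at most $D\gamma^{-t}f(\lambda)$ in $N$.
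All other distances in $N$ are at least $\lambda$.
So any bijection from $N$ to $X^0_{[\lambda/n]}$ that sends $z,z'$ to the ends of the edge is CoDNI, and
\[
f(\lambda/n)\le D\gamma^{-t}f(\lambda).
\]
This holds for every $\lambda$, so $0<f(1)\le(D\gamma^{-t})^kf(n^k)\le(D\gamma^{-t})^k$ for every $k\ge1$.
Hence $D\ge\gamma^t$.
\end{proof}

\section{Related Work}

Our results connect the axiomatic study of network representations with the quantitative theory of metric embeddings.

\parheading{Axiomatic approaches.}
The framework and the closest earlier theorem are those of~\cite{RZS21}, which follows Kleinberg's treatment of clustering~\cite{Kle02}.
Carlsson and M\'emoli~\cite{CM10,CM13} characterize single linkage among functors whose outputs are assumed to be dendrograms or partitions.
In Theorem~\ref{thm:rigid}, hierarchical structure is instead a conclusion.
Segarra et al.~\cite{SCMR19} characterize the projections $\mu_N^\theta$ used in Section~\ref{sec:examples}.

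\parheading{Functors with more general outputs.}
Culbertson et al.~\cite{CGHS16} show that functorial overlapping clusterings lie between maximal and single linkage.
Our comparisons with two-node networks and paths follow that work and~\cite{CM10}.
Culbertson, Guralnik, and Stiller~\cite{CGS18} prove that there is no idempotent, contracting functor whose image is the class of cut metrics, that is, of $L_1$-pseudometrics.
The case $p=1$ of Theorem~\ref{thm:rigid} strengthens this by determining all functors into that class on dissimilarity spaces, with no assumption of idempotence, contraction, or surjectivity.
Shiebler~\cite{Shi20} studies manifold learning through functors whose values are optimization problems rather than embedded distances.

\parheading{Metric embeddings.}
Expanders were used to prove the sharpness of Bourgain's theorem in~\cite{LLR95,Mat97}.
The edge replacement in Theorem~\ref{thm:injective} is modeled on the diamond graphs of~\cite{NR03}.
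Those lower bounds concern one space at a time, so by (F1) they cannot exceed $O(\log n)$.
Coester and Huang~\cite{CH26} study a different monotonicity requirement, imposed on probabilistic tree embeddings along a sequence of updates to a point set.

\section{Conclusion}

Consistency has a cost in distortion that persists when the axiom holds only approximately.
Theorem~\ref{thm:tradeoff} determines this cost for every $L_p$ with $p<\infty$, across the range from single linkage to Bourgain's embedding.
Theorems~\ref{thm:rigid} and~\ref{thm:pairs} describe the exact case in terms of the possible embeddings and of the node pairs at which awareness must fail.
Two questions remain open.
For calibrated, injectively consistent Euclidean embeddings, we have only placed the optimal distortion between the orders $n^{1/4}$ and $n^{2/3}$.
We have also not classified consistent embeddings on networks with nonconstant features, although all of our distortion bounds apply to methods that use features.

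\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:targets}}\label{app:targets}

All three classes have finite distances, so fix $0\le a<b<\infty$.
In each case we find a graph $H$ for which $H[a,b]$ is not in the class.
The statement for $L_p$ can also be deduced from the stability theorem of Krivine and Maurey (\emph{Israel J. Math.} 39, 1981); we give a direct proof.

\parheading{The spaces $L_p$.}
Let $m\ge2$ be a power of two, and let $(\varepsilon_{ij})$ be the Kronecker product of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ with a Hadamard matrix of order $m/2$.
This $m\times m$ sign matrix has zero row and column sums, and operator norm $\sqrt{2m}$.
Let $\eta_m$ be the least constant such that
\begin{equation}\label{eq:scalar}
\Bigl|\frac1{m^2}\sum_{i,j}\varepsilon_{ij}|s_i-t_j|^p\Bigr|\le\frac{\eta_m}m\sum_i\bigl(|s_i|^p+|t_i|^p\bigr)
\qquad\text{for all }s,t\in\bbR^m.
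\end{equation}
We claim that $\eta_m\to0$.
By homogeneity, assume $\frac1m\sum_i(|s_i|^p+|t_i|^p)=1$.
Because the row and column sums vanish, we may replace the kernel $|s-t|^p$ by $k(s,t)=|s-t|^p-|s|^p-|t|^p$.
With $x=\max\{|s|,|t|\}$ and $y=\min\{|s|,|t|\}$, the mean value theorem gives $|k(s,t)|\le Ax^{p-1}y$, where $A=p2^{p-1}+1$.

Fix $R\ge1$, and suppose $x>R^2$.
If $y\le R$, then $|k|\le Ax^p/R$.
If $y>R$, then $|k|\le Ax^p\le Ax^py^p/R$.
On $[-R^2,R^2]^2$, approximate the continuous function $k$ to within $1/R$ by a finite sum $k_R=\sum_qc_q\mathbf 1_{I_q\times J_q}$, with the rectangles contained in this square and chosen independently of $m$.
Then, on all of $\bbR^2$,
\[
|k(s,t)-k_R(s,t)|\le\frac AR(1+|s|^p)(1+|t|^p).
\]
The operator norm gives $|\sum_{i,j}\varepsilon_{ij}\mathbf 1_{I_q}(s_i)\mathbf 1_{J_q}(t_j)|\le m\sqrt{2m}$.
Hence $\eta_m\le4A/R+\sqrt{2/m}\sum_q|c_q|$.
Letting $m\to\infty$ and then $R\to\infty$ proves the claim.

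Let $H$ be the bipartite graph on $x_1,\dots,x_m,y_1,\dots,y_m$ in which $x_iy_j$ is an edge when $\varepsilon_{ij}=-1$.
Suppose $H[a,b]$ is realized in $L_p$, and translate so that $x_1=0$.
All the points then have norm at most $b$.
Applying~\eqref{eq:scalar} pointwise and integrating gives $(b^p-a^p)/2\le2b^p\eta_m$, which is false for large $m$.

\parheading{Spheres.}
We may assume $b\le\pi$.
A realization of $H[a,b]$ in a unit sphere is a Euclidean realization of $H[2\sin(a/2),2\sin(b/2)]$, so the case $p=2$ applies.

\parheading{Hyperbolic spaces.}
In the hyperboloid model, the hyperbolic cosines of the pairwise distances form a Gram matrix for a quadratic form with one positive direction.
This matrix therefore has at most one positive eigenvalue.
For the complete bipartite graph with parts of size $m$, it would have the two eigenvalues $1+(m-1)\cosh b\pm m\cosh a$, and both are positive for large $m$.\hfill$\square$

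\section{Proof of Proposition~\ref{prop:resistance}}\label{app:resistance}

\parheading{Calibration.}
On two nodes at dissimilarity $\delta$, the quantity $R_r/r^2$ is infinite for $r<\delta$ and equals $(\delta/r)^{5/2}$ for $r\ge\delta$.
Substituting $r=\delta s$ gives $\phi_N^2=\delta^2$.

\parheading{Injective consistency.}
An injective CoDNI map $\Psi$ from $N_1$ to $N_2$ sends distinct pairs to distinct pairs, and it does not decrease their coefficients in $\mathcal E_r$.
So the energy of $f$ in $N_2$ is at least the energy of $f\circ\Psi$ in $N_1$.
Thus $\Psi$ does not increase $R_r$, and hence does not increase $\phi$; this is Rayleigh's monotonicity principle.
Applied to two-node subnetworks, it gives $\phi_N\le d$, so the defining integral converges.

\parheading{Euclidean outputs.}
Consider the graph joining nodes at dissimilarity at most $r$.
On each component, $\sqrt{R_r}$ is a Euclidean metric, with Gram matrix the pseudoinverse of the weighted Laplacian.
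Between components, $R_r=\infty$.
By (F2), the matrix with entries $e^{-R_r(i,j)/r^2}$ is block diagonal and positive semidefinite, with unit diagonal.
So $1-e^{-R_r/r^2}$ is a matrix of squared Euclidean distances.
Such matrices form a closed convex cone, which therefore contains $\phi_N^2$.

\parheading{Graph-awareness.}
Let $N$ have at least three nodes, and put $N'=N^{ij,M}$.
For every $r$, the resistance $R_r(i,j)$ is at least as large in $N'$ as in $N$.
Now let $\diam N\le r<M$.
In $N'$ only the pair $\{i,j\}$ contributes to $\mathcal E_r$, while in $N$ every pair has a positive coefficient.
If $f(i)-f(j)=1$, then the value of $f$ at a third node differs from $f(i)$ or $f(j)$ by at least $1/2$.
So the inequality between the resistances is strict on this interval of scales, and $\phi_{N'}(i,j)>\phi_N(i,j)$.

\parheading{Distortion.}
Let $N$ be metric with at most $n$ nodes, fix $i\ne j$, and put $\Delta=d(i,j)$.
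Since $\phi_N\le d$, it suffices to show that $\phi_N(i,j)\ge c\Delta n^{-2/3}$ for an absolute constant $c>0$.
We construct a potential that varies only where the nodes are sparse.

Put $t_v=d(i,v)$ and $\lambda=20n/\Delta$, and define the closed set
\[
U=\bigl\{s\in[0,\Delta]:\ \#\{v:|t_v-s|\le\ell\}\le\lambda\ell\ \text{ for all }\ell>0\bigr\}.
\]
Each point of $[0,\Delta]\setminus U$ is the center of a closed interval, of some radius $\ell<n/\lambda$, that contains $t_v$ for more than $\lambda\ell$ nodes $v$.
By the Vitali covering lemma, there is a disjoint subfamily of these intervals whose fivefold dilates cover $[0,\Delta]\setminus U$.
Their radii sum to at most $n/\lambda$.
So the Lebesgue measure of $U$ satisfies $|U|\ge\Delta-10n/\lambda=\Delta/2$.

Let $f(v)=|U\cap[0,t_v]|$, so that $f(j)-f(i)=|U|$.
Let $I_{vw}$ be the closed interval between $t_v$ and $t_w$.
Its length $\ell_{vw}$ is at most $d(v,w)$, and $(f(v)-f(w))^2\le\ell_{vw}|U\cap I_{vw}|$.
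Therefore
\[
\mathcal E_r(f)\le r^{1/2}\int_U\ \sum_{\{v,w\}:\ s\in I_{vw},\ 0<\ell_{vw}\le r}\ell_{vw}^{-3/2}\,ds.
\]
For $s\in U$, at most $(\lambda\ell)^2$ pairs satisfy $s\in I_{vw}$ and $\ell_{vw}\le\ell$.
Grouping pairs according to $2^{-k-1}r<\ell_{vw}\le2^{-k}r$ bounds the inner sum by
\[
\sum_{k\ge0}(\lambda2^{-k}r)^2(2^{-k-1}r)^{-3/2}\le10\lambda^2r^{1/2}.
\]
Thus $\mathcal E_r(f)\le10\lambda^2r|U|$, and
\[
R_r(i,j)\ge\frac{|U|}{10\lambda^2r}\ge\frac{\Delta^3}{8000\,n^2r}.
\]
For $r\le r_0=\Delta n^{-2/3}$, this gives $R_r(i,j)/r^2\ge1/8000$.
Integrating over these scales,
\[
\phi_N(i,j)^2\ge\frac{1-e^{-1/8000}}{2Z}\,r_0^2,
\]
which is the required bound.\hfill$\square$

\end{document}
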